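# Quasi-stationary Monte Carlo and the Heights of Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-stationary Monte Carlo methods, including the ScaLE algorithm, are exact when the number of particles $N$ tends to infinity with the data held fixed. This paper identifies what they sample, in an infinitely long run, when the data size $n$ also grows and the posterior has several modes. For posteriors on a torus, and $N$ above a fixed power of $n$, the answer is a mixture of Gaussians with one component for each mode whose log-posterior prominence exceeds $\frac12\log N$. The weights are explicit and do not involve the heights of the modes. On a fine resampling mesh they are those of Laplace's formula with the likelihood factor deleted, so a mode of exponentially small posterior probability can receive most of the output. The bias disappears at a sharp threshold, where $N$ is the square of the relaxation time of the Langevin diffusion. Below that threshold, unbiased sub-sampling can change the limit, in favour of the mode at which the control variate is centred.

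**Keywords:** Control variates; Killed Brownian motion; Metastability; Multi-modality; Quasi-stationarity; Sequential Monte Carlo.

## 1. Introduction

A Markov chain Monte Carlo (MCMC) algorithm may be slow on a multi-modal posterior, but its ergodic averages are eventually right. The quasi-stationary Monte Carlo (QSMC) methods of Pollock, Fearnhead, Johansen and Roberts (2020), hereafter PFJR, offer a related guarantee. They kill Brownian motion at a rate which makes the posterior its quasi-stationary distribution, and approximate the conditioned process with $N$ particles. Their ScaLE algorithm does so while reading two data points at a time.

For finite $N$ the particle system has an equilibrium of its own, and it is this equilibrium which a long run reports. As the method is designed for large data sets, it is natural to ask what the equilibrium looks like when $n$ is large. In particular, *how does it divide its mass between the modes?* The question arises because the killing rate is built from derivatives of the log-posterior. Near a mode it records the curvature, but not the height.

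Existing theory does not answer this. Wang, Kolb, Roberts and Steinsaltz (2019) show that the conditioned process, which corresponds to $N=\infty$, has the spectral gap of the Langevin diffusion for the squared target. They point out that convergence may therefore be slow for multi-modal targets. Time-uniform error bounds for particle approximations are given by Del Moral and Miclo (2003) and Rousset (2006), and on non-compact spaces by Caffarel, Del Moral and de Montella (2024) and Del Moral, Gerber and Jasra (2026). These hold the model fixed as $N\to\infty$. Journel and Monmarché (2022) treat a metastable diffusion with hard killing, with approximation constants depending on the temperature. Journel, Lelièvre and Reygner (2024) show that particles condense to a point under fast selection.

In the physics literature, Jarret, Jordan and Lackey (2016) and Bringewatt, Dorland, Jordan and Mink (2018) construct examples which defeat diffusion Monte Carlo in polynomial time. Inack et al. (2018) measure its tunnelling times numerically.

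Here the equilibrium is determined for a general landscape with non-degenerate critical points, from polynomially many to exponentially many particles. Section 2 gives the main result, and Sections 3 and 4 its consequences for sub-sampling and complexity. Section 5 explains the mechanism and Section 6 gives an example. The longer proofs are in the appendices.

## 2. The Equilibrium of Quasi-stationary Monte Carlo

### 2.1. The target and the algorithm

Let the posterior on a flat torus $\mathbb T^d$ be
$$\pi_n(x)\propto\prod_{i=0}^n f_i(x)=e^{-nU_n(x)},\qquad\text{and set}\qquad \phi=\frac{\Delta\pi_n}{2\pi_n}=\frac{n^2\|\nabla U_n\|^2-n\Delta U_n}{2}.$$
The data are treated as fixed.

**Condition 1.** *The functions $U_n$ are smooth and converge in $C^2$ to a smooth function $U$. The critical points of $U$ are non-degenerate, and its local minima have distinct values.*

A local minimum of $U$ will be called a *mode*. For a critical point $z$, write $H_z=\nabla^2U(z)$ and let $z_n$ be the nearby critical point of $U_n$. The *prominence* of a mode is
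$$\Gamma(z)=\inf_{\text{paths}}\ \max_{\text{path}}U-U(z),$$
the infimum being over paths from $z$ to $\{U<U(z)\}$. The global mode has infinite prominence.

We study the variant of QSMC and ScaLE for which PFJR (Section 6) give a central limit theorem, in which multinomial resampling takes place at every multiple of a mesh size $h$. The posterior time scale is $1/n$, so we put $h=1/(n\ell)$ for a positive integer $\ell=\ell_n$. A *move* from $x$ runs Brownian motion for time $h$, and returns its end point $X$ and a weight $W$.

**Condition 2.** *There is a constant $\bar W$, independent of $n$ and $x$, such that $0<W\le\bar W$. Furthermore $\mathbb E[W\mid\text{path}]=\exp\{-\int_0^h\phi(X_t)\,dt\}$.*

Since $\phi\ge-Cn$, this holds for the exact weights. It also holds for the Poisson weights of QSMC if the local lower bounds on $\phi$ are at least $-Cn$ and the upper bounds are strict. Sub-sampled weights are treated in Section 3.

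After $j$ steps the state is a weighted particle set $\eta_j=\sum_{i=1}^Nw_j^i\delta_{X_j^i}$. A step draws $N$ parents independently from $\eta_j$, moves each independently, and normalises the new weights.

**Proposition 1.** *The chain $(\eta_j)$ has a unique equilibrium. If $\rho_n=\mathbb E\eta$ under this equilibrium, then $J^{-1}\sum_{j\le J}\eta_j(f)\to\rho_n(f)$ almost surely, for every bounded $f$ and every initialisation.*

*Proof.* Consider the chain of parent positions. Let $A\subset\mathbb T^d$ have normalised volume $|A|$. With probability at least $(c_n|A|)^NN^{-N}$, where $c_n>0$, all moves end in $A$ and the next resampling selects a single particle. Given an event $\mathcal A$, apply this to $A=\{x:(x,\dots,x)\in\mathcal A\}$ and to its complement. The transition probabilities of $\mathcal A$ from any two states then differ by at most $1-(c_n/2N)^N$. Hence the chain is uniformly ergodic. ∎

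Thus $\rho_n$ is the limit of the occupation-measure estimator of PFJR.

### 2.2. The main result

**Condition 3.** *As $n\to\infty$,*
$$\frac{N}{\ell n^2}\to\infty,\qquad\frac{\log\ell}{n}\to0,\qquad\frac{\log N}{n}\to\alpha\in[0,\infty),$$
*and $\alpha\ne2\Gamma(z)$ for every mode $z$.*

Let $M$ be the set of modes with $2\Gamma(z)>\alpha$. When $N$ is polynomial in $n$, it contains every mode. Let $(O_z)_{z\in M}$ partition the torus according to the nearest point of $M$. Define
$$g_z(x)=2^{d/2}\exp\{-\tfrac n2(x-z_n)^TH_z(x-z_n)\},\qquad\varphi_z=\frac{g_z}{\int g_z},$$
with $x-z_n$ taken in the fundamental domain centred at zero. So $\varphi_z$ is the Laplace approximation at $z$, and we write $\varphi_z(f)=\int f\varphi_z$. Finally, for a move whose starting point is drawn from $\varphi_z$, set
$$\beta_z=\mathbb E\big[W^2g_z(X)^2\big].$$
This measures the noise of one step near $z$. It is bounded away from zero and infinity.

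**Theorem 1.** *Under Conditions 1–3,*
$$\Big\|\rho_n-\sum_{z\in M}p_z\varphi_z\Big\|_{TV}\to0,\qquad\text{where}\quad p_z\propto\frac{1}{\beta_z^2\sqrt{\det H_z}},\quad\sum_{z\in M}p_z=1.\tag{1}$$
*Moreover the particles occupy one mode at a time: in equilibrium, $\max_{z\in M}\eta(O_z)\to1$ in probability.*

*Proof.* See Appendix D. ∎

For comparison, Laplace's formula gives the mode $z$ a posterior weight proportional to $e^{-nU_n(z_n)}/\sqrt{\det H_z}$. The exponential factor is absent from (1).

## 3. Sub-sampling

ScaLE replaces $\phi$ by an unbiased estimator $\tilde\phi$ and uses bounds $\underline\phi,\overline\phi$ which are constant on each layer of the path. Its weight is
$$W=e^{-\int_0^h\underline\phi\,dt}\prod\frac{\overline\phi-\tilde\phi}{\overline\phi-\underline\phi},$$
the product being over the points of a Poisson process of rate $\overline\phi-\underline\phi$. We assume that, for a constant $K$,
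$$-Kn^2\le\underline\phi\le\tilde\phi<\overline\phi\le Kn^2.\tag{2}$$

If the control variate is centred at a critical point $\hat x$ of $\pi_n$, the estimator of PFJR is
$$\tilde\phi=\tfrac12\big(\tilde\alpha_I^T\tilde\alpha_J+\operatorname{div}\tilde\alpha_I+\Delta\log\pi_n(\hat x)\big),\qquad\tilde\alpha_i=(n+1)\big(\nabla\log f_i-\nabla\log f_i(\hat x)\big),\tag{3}$$
where $I,J$ are independent and uniform on $\{0,\dots,n\}$. When the first two derivatives of the $\log f_i$ are uniformly bounded, (3) admits bounds satisfying (2) which are $O(n)$ within distance $O(n^{-1/2})$ of $\hat x$. We call these *standard bounds*.

**Corollary 1.** *Suppose that Conditions 1 and 3 and the bounds (2) hold.*

*(a) If $n^2h\to0$ then, whichever unbiased estimator is used, (1) holds with $p_z\propto(\det H_z)^{-1/2}$.*

*(b) Let $n^2h\to\tau\in(0,\infty)$, and let the first two derivatives of the $\log f_i$ be uniformly bounded. Use (3) with standard bounds, centred at $\hat z_n$ for some $\hat z\in M$. Let $\Sigma_z$ be the covariance matrix of $\nabla\log f_I(z)-\nabla\log f_I(\hat z)$. Then (1) holds, and for $z\in M$,*
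$$\frac{p_z}{p_{\hat z}}\le\Big(\frac{\det H_{\hat z}}{\det H_z}\Big)^{1/2}\exp\Big\{-\frac{\tau\operatorname{tr}(\Sigma_z^2)}{4K}\Big\}+o(1).$$

*Proof.* Condition 2 holds because $0<W\le e^{Kn^2h}$. The usual calculation for the Poisson estimator (compare Beskos et al., 2006) gives
$$\mathbb E[W^2\mid\text{path}]=\exp\Big\{-2\int_0^h\phi\,dt+\int_0^h\frac{\mathbb E(\tilde\phi-\underline\phi)^2}{\overline\phi-\underline\phi}\,dt\Big\}.\tag{4}$$
A move started from $\varphi_z$ stays within $O_P(n^{-1/2})$ of $z_n$, where $\phi=O_P(n)$. Since $nh\to0$, the first integral tends to zero in probability, and $\mathbb Eg_z(X)^2\to(4/3)^{d/2}$. The second integrand lies between $0$ and $\overline\phi-\underline\phi$. Hence $\beta_z\to(4/3)^{d/2}$ for every $z$ in case (a), and for $z=\hat z$ in case (b).

In case (b), put $\zeta_i=\nabla\log f_i(z)-\nabla\log f_i(\hat z)$, whose mean tends to zero. Near $z$ we have $\tilde\phi=\frac12n^2(\zeta_I^T\zeta_J+o(1))$, which has variance $\frac14n^4(\operatorname{tr}\Sigma_z^2+o(1))$. The second integral in (4) is therefore at least $\tau\operatorname{tr}(\Sigma_z^2)/(8K)-o(1)$. Substitution in (1) gives the bound. ∎

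PFJR (Section 4.2) note that a preliminary optimisation may find the wrong mode, and suggest using several control variates. By (a), on a fine mesh no choice of control variates restores the correct weights. By (b), if the $\Sigma_z$ for $z\ne\hat z$ stay away from zero and $\tau$ is large, nearly all of the equilibrium lies at the mode which the optimiser found. This is so whether or not that mode is the global one.

## 4. Complexity of ScaLE

Suppose that there are at least two modes, and let $\Gamma^*$ be the largest finite prominence.

**Corollary 2.** *Under Conditions 1–3, $\|\rho_n-\pi_n\|_{TV}\to0$ if $\alpha>2\Gamma^*$, and $\liminf\|\rho_n-\pi_n\|_{TV}>0$ if $\alpha<2\Gamma^*$.*

*Proof.* By Laplace's method, $\pi_n$ is asymptotic in total variation to $\varphi_z$ at the global mode. Every weight in (1) is bounded away from zero, and $M$ is a singleton exactly when $\alpha>2\Gamma^*$. ∎

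The Langevin diffusion for $\pi_n$ has relaxation time $e^{n\Gamma^*+o(n)}$ (Holley, Kusuoka and Stroock, 1989). The critical number of particles is the square of this. It is a cost in memory, and running for longer cannot replace it.

The bias persists even if the particles are initialised from $\pi_n$. Consequently, any time-uniform bound
$$\sup_j\mathbb E|\eta_j(f)-\pi_n(f)|\le C_n\|f\|_\infty N^{-1/2}$$
for that initialisation must have $C_n\ge e^{n\Gamma^*-o(n)}$.

## 5. Theoretical Properties

Near every mode, $-\frac12\Delta+\phi$ is approximately a harmonic oscillator whose lowest eigenvalue is exactly zero. To this order, particles at all modes are equally fit. A secondary mode is penalised only at a rate of about $e^{-2n\Gamma(z)}$, while resampling produces random drift at a rate of about $1/N$. The set $M$ consists of the modes for which drift dominates.

The precise statement concerns ancestry. Almost surely, exactly one particle of each generation has descendants in all later generations. Call a sequence *negligible*, written $\mathrm{ng}$, if it is $O(e^{-An})$ for every $A$.

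**Proposition 2.** *Assume Conditions 1–3 and let $\bar v=\sum_{z\in M}g_z/\beta_z$. From any state $\eta$ with $\sum_{z\in M}\eta(g_z)\ge2/3$, the probability that particle $i$ has descendants for ever is*
$$\frac{w^i\,\big(\bar v(X^i)+o(1)\big)}{\eta(\bar v)}+\mathrm{ng},$$
*uniformly in $\eta$ and $i$.*

*Proof.* See Appendix C. ∎

The factor $1/\beta_z$ is an instance of selection against variance in offspring number, found by Gillespie (1974). The surviving particles form a line, known as the common ancestor process (Fearnhead, 2002) or the spine (Bieniek and Burdzy, 2018).

In equilibrium this line enters any set of modes as often as it leaves. Its crossing probabilities are exponentially small, but they need not be evaluated. The Brownian transition density is symmetric, so the unknown factor is the same in both directions and cancels. What remains is (1).

## 6. Example

Suppose that each observation is a pair of independent von Mises angles with unit concentration and mean directions $x$ and $2x$. Let the true value be $x=0$ and the prior be uniform. Condition 1 holds almost surely, and up to a constant
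$$U(x)=-A(\cos x+\cos2x),\qquad A=I_1(1)/I_0(1)\approx0.446.$$
The true mode has curvature $5A$. There is a false mode at the antipode, with curvature $3A$, prominence $9A/8$ and posterior probability $e^{-2An+o(n)}$.

Take $h=n^{-3}$. Table 1 follows from Corollary 1(a).

**Table 1.** *Limiting weight of the false mode.*

| Distribution | Weight |
|---|---|
| Posterior | $0$ |
| ScaLE, $N=n^5$ | $\sqrt5/(\sqrt5+\sqrt3)\approx0.56$ |
| ScaLE, $N=e^{\alpha n}$ with $0<\alpha<9A/4\approx1.004$ | $\sqrt5/(\sqrt5+\sqrt3)$ |
| ScaLE, $N=e^{\alpha n}$ with $\alpha>9A/4$ | $0$ |

The model is well specified and identifiable. Yet below the threshold the algorithm spends most of its time at the false mode, because that mode is the wider of the two.

## 7. Conclusions

For multi-modal posteriors the large-data and many-particle limits of QSMC do not commute. In the range studied here, $N$ particles suppress exactly those modes whose prominence $n\Gamma(z)$ is below $\frac12\log N$. The remaining modes are weighted by their width and by the local noise of the algorithm. This is consistent with the theorems of PFJR, whose particle limit is taken for fixed data.

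The results concern the equilibrium, and not the time needed to reach it. They are proved on a torus, for multinomial resampling at fixed times. They do not cover adaptive resampling, the rejection variant R-ScaLE, the critical values $\alpha=2\Gamma(z)$, or $N=O(\ell n^2)$. The last range includes the particle numbers used in the large-data experiments of PFJR. Some lower bound on $N$ is needed, since a single particle has the uniform distribution as its equilibrium.

## Appendix A. The Killed Semigroup

From now on, multiply space by $\sqrt n$ and time by $n$, keeping the same symbols. A move lasts $1/\ell$, each $g_z$ has width of order one, and
$$\phi(x)=\tfrac12\big(n\|\nabla U_n\|^2-\Delta U_n\big)(x/\sqrt n).$$
The constants $c,C>0$ and the bounds implicit in $o(1)$ and $\mathrm{ng}$ are deterministic. They are uniform over states of the algorithm and over uniformly bounded test functions. Since $\log N=O(n)$, a negligible term remains negligible when multiplied by a fixed power of $N$.

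Let $\mathcal H=-\frac12\Delta+\phi$, with eigenvalues $0=\delta_1<\delta_2\le\cdots$. Put $P_t=e^{-t\mathcal H}$, and let $q$ be the kernel of $P_1$, which is symmetric. For a move from $x$, write
$$Qf(x)=\mathbb E_x[Wf(X)]=P_{1/\ell}f(x),\qquad Rf(x)=\mathbb E_x[W^2f(X)].$$
We have $c\le\varphi_z(Qg_z)^2\le\beta_z\le2^d\bar W^2$, because $\phi$ is bounded on bounded neighbourhoods of $z_n$.

The first two lemmas are versions of known semiclassical estimates (Simon, 1983; Holley, Kusuoka and Stroock, 1989; Bovier, Gayrard and Klein, 2005). Proofs are included because $U_n$ varies with $n$. Let $\omega(x)$ be the distance from $x$ to the nearest critical point of $\pi_n$.

**Lemma 1.**

*(a) $e^{-Cn}\le q(x,y)\le C\exp\{-c\,\omega(x)^2-c\|x-y\|^2\}$. In particular $P_1$ is bounded, uniformly in $n$, from $L^\infty$ to $L^2$ and from $L^2$ to $L^\infty$.*

*(b) For every mode $z$, $P_1g_z-g_z\to0$ in $L^1$ and uniformly.*

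*(c) If there are $k_0$ modes in all, then $\delta_{k_0+1}\ge c$.*

*Proof.* Condition 1 gives $c\,\omega^2-C\le\phi\le Cn$. The torus has diameter $O(\sqrt n)$, so the lower bound in (a) follows.

Distinguishing whether or not the path travels a distance $\omega(x)/2$ gives $P_{1/2}1(x)\le Ce^{-c\omega(x)^2}$. The kernel of $P_{1/2}$ is bounded, so $q(x,y)\le Ce^{-c\omega(x)^2}$. Also $q(x,y)\le Ce^{-c\|x-y\|^2}$, since $\phi\ge-C$. Taking the geometric mean proves (a).

At each critical point, $\phi(z_n+x)\to\frac12\|H_zx\|^2-\frac12\operatorname{tr}H_z$ locally uniformly. Let $\mathcal H_z$ be the harmonic oscillator with this potential. By the Brownian bridge formula, $q(z_n+x,z_n+y)$ converges locally uniformly to the kernel of $e^{-\mathcal H_z}$.

If $H_z$ has eigenvalues $a_i$, then $\mathcal H_z$ has eigenvalues $\sum_i\{(k_i+\frac12)|a_i|-\frac12a_i\}$, for integers $k_i\ge0$. Zero occurs only when $z$ is a mode. It is then simple, with eigenfunction $e^{-x^TH_zx/2}$. Together with the domination in (a), this proves (b).

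The same domination shows that $P_1$ is within $o(1)$, in Hilbert–Schmidt norm, of the direct sum of the operators $e^{-\mathcal H_z}$ compressed to disjoint balls of radius $c\sqrt n$. This proves (c). ∎

Put $k=|M|$ and $\bar\delta=\min(1,\delta_{k+1})$, and define
$$\Pi f=\sum_{z\in M}\varphi_z(f)\,g_z.$$
Let $\Pi'$ be the spectral projection of $\mathcal H$ for $\delta_1,\dots,\delta_k$.

**Lemma 2.** *We have $N\delta_k\to0$, $N\bar\delta/(\ell n^2)\to\infty$ and $\|\Pi'-\Pi\|_{L^2\to L^2}\to0$.*

*Proof.* We use the identity $\langle f\pi_n,\mathcal H(f\pi_n)\rangle=\frac12\int\|\nabla f\|^2\pi_n^2$. Sets and cut-off functions are chosen in the original coordinates, independently of $n$.

*Upper bound.* Choose $\alpha/2<a<a'<\min_M\Gamma$. For $z\in M$, consider the component of $\{U<U(z)+a'\}$ containing $z$. On it, $z$ is the unique minimiser of $U$. Let $\chi_z$ be a smooth function supported in this component and equal to one at those of its points where $U\le U(z)+a$. Let $\psi_z$ be $\chi_z\pi_n$, normalised in $L^2$. Laplace's method gives
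$$\big\|\psi_z-g_z/\|g_z\|_2\big\|_2\to0,\qquad\langle\psi_z,\mathcal H\psi_z\rangle\le e^{-2an+o(n)}=o(1/N).$$
The $\psi_z$ are asymptotically orthonormal, so the min–max principle gives $N\delta_k\to0$.

*Lower bound.* If $M$ contains every mode, the second claim follows from Lemma 1(c) and Condition 3. Otherwise let $a_0<\alpha/2$ be the largest prominence of a mode outside $M$, and fix $\varepsilon>0$. Given $x$, minimise $U$ over the component of $\{U<U(x)+a_0+\varepsilon\}$ containing $x$. The minimiser has prominence greater than $a_0$, so it belongs to $M$.

Choose $r$ so that $U$ oscillates by at most $\varepsilon$ on balls of radius $r$, and cover the torus by finitely many such balls. By the preceding paragraph, the ball centred at $x$ is joined to one centred in $M$ by a finite chain of overlapping balls on which $U\le U(x)+a_0+2\varepsilon$.

Suppose that $f$ has integral zero on each of the $k$ balls centred in $M$. The Poincaré inequality bounds $\int f^2$ over the first ball of a chain by $C\int\|\nabla f\|^2$ over the chain. Inserting the weights and summing,
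$$\int f^2\pi_n^2\le e^{2n(a_0+3\varepsilon)+o(n)}\int\|\nabla f\|^2\pi_n^2.$$
Hence $\delta_{k+1}\ge e^{-2a_0n-o(n)}$, which gives the second claim.

*The projection.* We have $\|\psi_z-\Pi'\psi_z\|_2^2\le\langle\psi_z,\mathcal H\psi_z\rangle/\delta_{k+1}\to0$. Since $\Pi'$ has rank $k$ and $\int g_z^2\sim\int g_z$, the third claim follows. ∎

By Lemma 2 we can choose integers $T$, $m=T\ell$ and $L$ such that
$$T\bar\delta/n\to\infty,\qquad L/m\to\infty,\qquad N/(Ln)\to\infty.\tag{5}$$
Here $T$ is a time, while $m$ and $L$ count steps. Let $B_z$ be the unit ball about $z_n$, and let $B=\bigcup_{z\in M}B_z$.

**Lemma 3.**

*(a) $\sup_j\|Q^j1\|_\infty\le C_0$ for a constant $C_0$.*

*(b) For $m\le j\le L$, the density of $Q^j(x,\cdot)$ is $\sum_{z\in M}g_z(x)\varphi_z+o(1)$, both in $L^1$ and in $L^\infty$, uniformly in $x$.*

*(c) $\|Q^{m+1}f-Q^mf\|_\infty=o(1/N)\|f\|_\infty$.*

*(d) $\|(P_1\mathbf 1_{B^c})^T1\|_\infty$ is negligible.*

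*Proof.* For $t\ge2$ write $P_t=P_1P_{t-2}P_1$. The middle factor is a contraction on $L^2$, so Lemma 1(a) gives (a). For $t<2$ use $\phi\ge-C$.

For $T\le t\le L/\ell$,
$$\|P_{t-2}-\Pi'\|_{L^2\to L^2}\le L\delta_k+e^{-(T-2)\delta_{k+1}}=o(1).$$
Lemmas 1 and 2 therefore give $P_t=P_1\Pi P_1+o(1)=\Pi+o(1)$, as operators from $L^\infty$ to $L^\infty$ and from $L^1$ to $L^\infty$. (By duality, $P_1$ is also bounded from $L^1$ to $L^2$.) This is (b). For (c), the middle factor is $P_{T-2}(P_{1/\ell}-1)$, whose norm is at most $\delta_k+e^{-(T-2)\delta_{k+1}}=o(1/N)$.

For (d), note that a fixed fraction of $\int g_z^2$ comes from $B_z$. So $\|\Pi'f\|_2^2\le(1-c)\|f\|_2^2$ whenever $f$ vanishes on $B$. For such $f$ it follows that $\langle f,P_1f\rangle\le(1-c\bar\delta)\|f\|_2^2$. The positive semi-definite operator $\mathbf 1_{B^c}P_1\mathbf 1_{B^c}$ thus has norm at most $1-c\bar\delta$. The quantity in (d) is at most $C(1-c\bar\delta)^{T-2}$, which is negligible by (5). ∎

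Define the positive, bounded functions
$$g=Q^m1,\qquad v_z=\beta_z^{-1}Q^m\mathbf 1_{O_z},\qquad v=\sum_{z\in M}v_z,\qquad s=R(v^2).$$
Then $cg\le v\le Cg$. By Lemma 3, uniformly, $v_z=g_z/\beta_z+o(1)$ and $g=\sum_{z\in M}g_z+o(1)$. Moreover, for $f\in\{g,v,v_z\}$,
$$\|Qf-f\|_\infty=o(1/N),\qquad\max_{j\le L}\|Q^jf-f\|_\infty=o(1).\tag{6}$$
A single move has vanishing probability of passing between modes, so the definition of $\beta_z$ gives
$$\varphi_z(v_{z'})=\frac{\mathbf 1_{z=z'}}{\beta_z}+o(1),\qquad\varphi_z\big(R(v_{z'}v_{z''})\big)=\frac{\mathbf 1_{z=z'=z''}}{\beta_z}+o(1).\tag{7}$$
In particular,
$$\Pi v=v+o(1),\qquad\Pi s=v+o(1).\tag{8}$$
The factors $\beta_z^{-1}$ in $v$ were chosen to make these two projections agree.

## Appendix B. The Particle System over Short Times

Let $Z_j$ be the product of the mean unnormalised weights over the first $j$ steps, and put $\nu_j=Z_j\eta_j$. Conditional on the past, $\nu_{j+1}(f)$ has mean $\nu_j(Qf)$. The same holds for ancestral lines (Del Moral, 2004): for any bounded function $f$ of a line $(x_0,\dots,x_j)$,
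$$\mathbb E\Big[Z_j\sum_iw_j^if(\text{line of }i)\Big]=\int\eta_0(dx_0)Q(x_0,dx_1)\cdots Q(x_{j-1},dx_j)\,f.\tag{9}$$

We shall also colour the initial particles red or blue, with colours inherited from parents. Write $\eta_j=r_j+b_j$ for the red and blue parts. Since no particle has both colours, only pairs of distinct particles contribute to a red–blue product. By induction on $j$,
$$\mathbb E\big[Z_j^2\,r_j(f)\,b_j(f')\big]=(1-1/N)^j\,r_0(Q^jf)\,b_0(Q^jf').\tag{10}$$

**Lemma 4.** *For every $\eta_0$ and every bounded function $f$ of position and colour, outside an event of negligible probability,*
$$\max_{j\le L}|\nu_j(f)-\eta_0(Q^jf)|=o(1).$$
*Also $\mathbb EZ_j^4\le C$ for $j\le L$.*

*Proof.* For fixed $j$, the process $i\mapsto\nu_i(Q^{j-i}f)$ is a martingale. Its increment at step $i+1$ is $Z_i$ times a centred average of $N$ conditionally independent bounded variables.

Stop it at the first step $\sigma$ with $Z_\sigma>C_0+1$. By the Azuma–Hoeffding inequality, the stopped martingale ends further than $\varepsilon$ from its initial value with probability at most $2e^{-c\varepsilon^2N/L}$. By (5), this is negligible if $\varepsilon\to0$ slowly enough. On $\{\sigma=j\}$ the martingale for $f=1$ has moved by more than one. Union bounds over $j$ show first that $\mathbb P(\sigma\le L)$ is negligible, and then give the first claim.

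With $f=1$, Burkholder's inequality gives $\|Z_j\|_4^2\le C+CN^{-1}\sum_{i<j}\|Z_i\|_4^2$. The second claim follows from Gronwall's lemma. ∎

Call $\eta$ *settled* if $\eta(g)\ge1/2$. Suppose that $\eta_0$ is settled. By Lemma 4 and (6), outside an event of negligible probability,
$$\nu_j(v)=\eta_0(v)+o(1),\qquad c\le Z_j\le C,\qquad\eta_j(v)\ge c\qquad(j\le L),\tag{11}$$
$$Z_j=\eta_0(g)+o(1),\qquad\eta_j(g)=1+o(1)\qquad(m\le j\le L).\tag{12}$$
In particular $\eta_j$ is settled for $m\le j\le L$. By the fourth moment bound, events of negligible probability contribute negligibly to (9) and (10).

**Lemma 5.** *In equilibrium, the probability that $\eta$ is not settled is negligible.*

*Proof.* Start from any state, and let $\sigma$ be the first $i\ge0$ for which $\eta_{im}$ is settled. On $\{\sigma>i\}$, the conditional mean of $Z_{(i+1)m}$ is $Z_{im}\eta_{im}(g)\le Z_{im}/2$. Hence $\mathbb E[Z_{Im};\sigma>I]\le2^{-I}$.

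The function $\psi=\pi_n/\max\pi_n$ satisfies $Q\psi=\psi$ and $e^{-Cn}\le\psi\le1$. Optional stopping of $\nu_j(\psi)$ gives
$$e^{-Cn}\le\mathbb E[Z_{\sigma m};\sigma\le I]+2^{-I}.$$
Take $I$ to be a sufficiently large multiple of $n$. Lemma 4 and the Markov property give $\mathbb EZ_{im}^2\le C^i$. The Cauchy–Schwarz inequality then yields $\mathbb P(\sigma\le I)\ge e^{-C'n}$.

By (12), a settled chain remains settled at the next $I$ multiples of $m$, except with negligible probability. The equilibrium probability $u$ of being unsettled therefore satisfies $u\le(1-e^{-C'n})u+\mathrm{ng}$. So $u$ is negligible. ∎

**Lemma 6.** *Let $u$ be a function of position and colour with $0\le u\le v$, and let $\eta(v)\ge c$. Put $F=\eta(u)/\eta(v)$ and $y=u-Fv$. Let $F'$ be the value of the ratio after one step. Then*
$$\mathbb E(F'-F)=O(1)\,\eta(Qy-y)-\frac{1+o(1)}{N\eta(v)^2}\,\eta\big(R(yv)\big)+O(N^{-2})\,\eta(Q|y|)+\mathrm{ng},$$
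$$\mathbb E(F'-F)^2\ge\frac cN\,\eta\big(R(y^2)\big).$$

*Proof.* For the new particles put $Y_i=W_i\,y(X_i)$ and $A_i=W_i\,v(X_i)$. These pairs are independent and identically distributed, with $|Y_i|\le A_i\le C$, and
$$F'-F=\sum_iY_i\Big/\sum_iA_i.$$
The second claim follows from $\sum A_i\le CN$ and $\mathbb E(\sum Y_i)^2\ge N\,\mathbb EY_1^2$.

For the first, put $S=\sum_{i\ge2}A_i$, so that $\mathbb E(F'-F)=N\,\mathbb E[Y_1/(A_1+S)]$. By Hoeffding's inequality and (6), $S/N=\eta(v)+o(1)$ outside an event of negligible probability depending only on $S$. Off that event,
$$\frac1{A_1+S}=\frac1S-\frac{A_1}{S^2}+O(N^{-3}).$$
Now use the independence of $S$ and $(Y_1,A_1)$. Since $\eta(y)=0$, we have $\mathbb EY_1=\eta(Qy-y)$. Also $\mathbb EY_1A_1=\eta(R(yv))$ and $\mathbb E|Y_1|=\eta(Q|y|)$. ∎

## Appendix C. Proof of Proposition 2

We show that, for any settled $\eta_0$ and any colouring,
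$$\mathbb P(\text{all particles are eventually red})=\frac{r_0(v)+o(1)\,r_0(1)}{\eta_0(v)}+\mathrm{ng}.\tag{13}$$
Proposition 2 is the case of one red particle, since $v=\bar v+o(1)$. Put
$$F_j=\frac{r_j(v)}{\eta_j(v)},\qquad V_j=F_j(1-F_j),\qquad D_j=r_j(1)\,b_j(1).$$
Note that $V_0\le CD_0$.

*One step.* Apply Lemma 6 with $u=v\mathbf 1_{\rm red}$, so that $y=(\mathbf 1_{\rm red}-F_j)v$. For a function $f$ of position,
$$\eta_j\big((\mathbf 1_{\rm red}-F_j)f\big)=\frac{r_j(f)b_j(v)-r_j(v)b_j(f)}{\eta_j(v)}.$$
When $\eta_j(v)\ge c$ we also have $\eta_j(|\mathbf 1_{\rm red}-F_j|)\le CD_j$. Let $e_j$ and $e_j'$ be the conditional means of $F_{j+1}-F_j$ and $(F_{j+1}-F_j)^2$. On $\{\eta_j(v)\ge c\}$, Lemma 6 and (6) give
$$e_j=-\frac{r_j(s)b_j(v)-r_j(v)b_j(s)}{N\eta_j(v)^3}+o(D_j/N)+\mathrm{ng},\tag{14}$$
$$e_j'\ge\frac cN\big\{(1-F_j)^2r_j(s)+F_j^2b_j(s)\big\}\ge\frac{c'}N\,r_j(s)\,b_j(s).\tag{15}$$

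*One block of $L$ steps.* By (10) and (11), $\mathbb ED_j\le CD_0+\mathrm{ng}$ for $j\le L$. For $m\le j\le L$ and bounded $f,f'$, equations (10) and (12) and Lemma 3(b) give
$$\mathbb E\big[r_j(f)b_j(f')\big]=\frac{r_0(\Pi f)\,b_0(\Pi f')}{\eta_0(g)^2}+o(D_0)+\mathrm{ng}.\tag{16}$$
By (8), the numerator in (14) therefore has mean $o(D_0)+\mathrm{ng}$ for these $j$.

That numerator is also $O(D_j)$. Outside an event of negligible probability, Lemma 4 gives $F_j=F_0+o(1)$ and $\eta_j(v)=\eta_0(v)/\eta_0(g)+o(1)$. These two factors may thus be replaced by constants. It follows that $\mathbb Ee_j$ and $\mathbb E[(1-2F_j)e_j]$ are both $o(D_0/N)+\mathrm{ng}$ for $m\le j<L$. For the first $m=o(L)$ steps they are $O(D_0/N)+\mathrm{ng}$.

Similarly, (8), (15) and (16) give $N\,\mathbb Ee_j'\ge cV_0-o(D_0)-\mathrm{ng}$ for $m\le j<L$. The conditional mean of $V_{j+1}-V_j$ is $(1-2F_j)e_j-e_j'$. Writing $\lambda=L/N$ and summing, we obtain the first two lines of
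$$\begin{aligned}\mathbb EF_L&=F_0+o(\lambda D_0)+\mathrm{ng},\\ \mathbb EV_L&\le(1-c_1\lambda)V_0+o(\lambda D_0)+\mathrm{ng},\\ \mathbb ED_L&\le C_1V_0+o(D_0)+\mathrm{ng}.\end{aligned}\tag{17}$$
The third line follows from (16) and $\Pi1\le Cv+o(1)$.

*Many blocks.* Set $G_j=V_j+c_1\lambda D_j/(2C_1)$. By (17),
$$\mathbb EG_L\le G_0-c\lambda(V_0+D_0)+\mathrm{ng}.$$
Iterate this over $I=N^2$ blocks. By (12), every block starts from a settled state, except with negligible probability. We obtain
$$\lambda\sum_{i<I}\mathbb ED_{iL}\le CD_0+\mathrm{ng},\qquad\mathbb EG_{IL}\le C(1-c\lambda)^I+\mathrm{ng}.$$
The first bound and (17) give $\mathbb EF_{IL}=F_0+o(D_0)+\mathrm{ng}$. The second shows that $\mathbb ED_{IL}$ is negligible.

Finally, red survives one further step with probability at most $Nr(1)$, and blue with probability at most $Nb(1)$. From a settled state, the probability that red takes over therefore differs from $F$ by at most $CN\min\{r(1),b(1)\}\le2CND$. Applying this at step $IL$, and noting that $D_0\le r_0(1)$, proves (13). ∎

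## Appendix D. Proof of Theorem 1

Throughout this appendix the particle system is in equilibrium.

### D.1. The shape of the particle set

By Lemma 5, $\eta_0$ is settled except with negligible probability. Lemmas 3(b) and 4 then give $\eta_m(f)=\eta_0(\Pi f)/\eta_0(g)+o(1)$. Compare this with the case $f=\mathbf 1_{O_z}$. For each bounded $f$, outside an event of negligible probability,
$$\eta(f)=\sum_{z\in M}\eta(O_z)\,\varphi_z(f)+o(1).\tag{18}$$
The errors are uniform in $f$, so taking expectations gives
$$\Big\|\rho_n-\sum_{z\in M}\rho_n(O_z)\varphi_z\Big\|_{TV}\to0.\tag{19}$$

Now apply Lemma 6 with $u=v_z$. By (7) and (18), $\eta(R(v_{z'}v_{z''}))=\mathbf 1_{z'=z''}\,\eta(v_{z'})+o(1)$. Hence
$$\eta\big(R(yv)\big)=o(1),\qquad\eta\big(R(y^2)\big)=F(1-F)\,\eta(v)+o(1).$$
Using (6) and stationarity,
$$0=\mathbb E[F'^2-F^2]=2\,\mathbb E[F(F'-F)]+\mathbb E(F'-F)^2\ge\frac cN\,\mathbb E[F(1-F)]-o(1/N).$$
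So $\mathbb E[F(1-F)]\to0$. Since $\eta(v_z)=\eta(O_z)/\beta_z+o(1)$, we conclude that $\max_z\eta(O_z)\to1$ in probability. This is the second assertion of the theorem.

Define the measure $\hat\rho=\mathbb E[\eta/\eta(v);\ \eta\text{ settled}]$, which has bounded mass. When $\eta(O_z)$ is close to one, (18) shows that $\eta(v)$ is close to $1/\beta_z$ and that $\eta(g_{z'})$ is close to $\mathbf 1_{z'=z}$. Therefore
$$\hat\rho(g_z)=\beta_z\,\rho_n(O_z)+o(1).\tag{20}$$

### D.2. The surviving line

At each step, all particles have the same parent with conditional probability at least $N^{-N}$. So exactly one particle of each generation has descendants for ever. Let $S_t$ be its position at step $t\ell$, for integer $t$. The sequence $(S_t)$ is stationary.

Let $a_j^i$ be the conditional probability, given the first $j$ steps, that particle $i$ is the survivor of generation $j$. When $\eta_j$ is settled it is given by (13). In all cases $a_j^i\le Nw_j^i$.

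For distinct $z,z'\in M$, let $J(z,z')$ be the probability that $S_0\in B_z$ and that the next visit to $B$ is in $B_{z'}$. For every $A\subset M$,
$$\sum_{z\in A,\ z'\notin A}\{J(z,z')-J(z',z)\}=0.\tag{21}$$
To see this, let $\iota_t$ indicate that the first visit to $B$ at or after time $t$ is in $\bigcup_{z\in A}B_z$. By Poincaré recurrence, almost every visit to $B$ is followed by another. The left side of (21) is then $\mathbb E(\iota_0-\iota_1)=0$.

Long excursions can be ignored. By the bound $a_m^i\le Nw_m^i$, together with (9), (11) and Lemma 3(d),
$$\mathbb P(S_1,\dots,S_T\notin B)\le CN\|(P_1\mathbf 1_{B^c})^T1\|_\infty+\mathrm{ng}=\mathrm{ng}.$$

For $1\le t\le T$, let $\mathcal E_t$ be the set of lines which are in $B_z$ at time $T$, outside $B$ at times $T+1,\dots,T+t-1$, and in $B_{z'}$ at time $T+t$. Writing $j=(T+t)\ell$, which lies between $m$ and $2m$, stationarity gives
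$$J(z,z')=\sum_{t=1}^T\mathbb E\sum_ia_j^i\,\mathbf 1\{\text{line of }i\in\mathcal E_t\}+\mathrm{ng}.$$

Outside an event of negligible probability, $\eta_0$ and $\eta_j$ are settled and $Z_j\eta_j(v)=\eta_0(v)+o(1)$. Since $g_{z'}\ge c$ on $B_{z'}$, equation (13) then gives, for $X_j^i\in B_{z'}$,
$$a_j^i=(1+o(1))\,\frac{Z_j\,w_j^i\,g_{z'}(X_j^i)}{\beta_{z'}\,\eta_0(v)}+\mathrm{ng}.$$
The $o(1)$ error here is relative, so the formula can be used on events of exponentially small probability.

Let $\mathcal G$ be the kernel of $\sum_{t=1}^TP_1(\mathbf 1_{B^c}P_1)^{t-1}$, which is symmetric. Conditioning on $\eta_0$ and applying (9),
$$J(z,z')=\frac{1+o(1)}{\beta_{z'}}\int_{B_z}(\hat\rho Q^m)(dx)\int_{B_{z'}}\mathcal G(x,y)\,g_{z'}(y)\,dy+\mathrm{ng}.$$
By Lemma 3(b), the density of $\hat\rho Q^m$ on $B_z$ is $(\hat\rho(g_z)+o(1))\varphi_z$. Define
$$\theta_z=\frac{\beta_z\,\hat\rho(g_z)}{\int g_z},\qquad\mathcal C(z,z')=\frac1{\beta_z\beta_{z'}}\int_{B_z}\int_{B_{z'}}g_z(x)\,\mathcal G(x,y)\,g_{z'}(y)\,dy\,dx.$$
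Then $\mathcal C$ is symmetric. Since $\mathcal G\ge q$, Lemma 1(a) gives $\mathcal C(z,z')\ge e^{-Cn}$, so it absorbs the negligible terms:
$$J(z,z')=(\theta_z+o(1))\,\mathcal C(z,z').\tag{22}$$

### D.3. The weights

The $\theta_z$ are bounded. Take any subsequence along which they all converge, and let $A$ be the set of modes at which the limit is largest. By (21) and (22),
$$\sum_{z\in A,\ z'\notin A}(\theta_z-\theta_{z'}+o(1))\,\mathcal C(z,z')=0.$$
If $A\ne M$, every term is eventually positive, which is impossible. Hence $\theta_z-\theta_{z'}\to0$ for all $z,z'\in M$.

Since $\int g_z\to(4\pi)^{d/2}(\det H_z)^{-1/2}$, equation (20) now shows that $\rho_n(O_z)\,\beta_z^2\sqrt{\det H_z}$ is the same for all $z\in M$, up to $o(1)$. The numbers $\rho_n(O_z)$ sum to one, so $\rho_n(O_z)=p_z+o(1)$. Together with (19), this proves (1). ∎
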